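# A Short Proof of Scenario Optimality in K-Adaptability with Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

In $K$-adaptability with recourse, at most $K$ binary vectors are fixed in advance, and the best of them is completed with continuous variables once the data are known. Aakash, Luedtke, and Michini proved that if only the cost vector of the binary variables is random, and this vector is integrable with convex range, then each member of a smallest optimal candidate set is optimal for some single realization. We prove their theorem with one chain of inequalities, which compares the optimal value with the wait-and-see value of an instance having at most $K$ scenarios. The only result we quote is the separation theorem for convex sets. We also give a short example establishing their negative result for random right-hand sides.

**Keywords:** Stochastic integer optimization, K-adaptability, Wait-and-see solutions

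## 1 Introduction

Let $X\subseteq\{0,1\}^p$, and let $\omega$ be a random parameter with values in $\Omega$. The cost of $x\in X$ under the realization $\omega$ is

$$
f(\omega,x)=c(\omega)^\top x+\min_{y\in\mathbb R^n}\{d(\omega)^\top y:\ T(\omega)x+W(\omega)y\ge h(\omega)\}, \tag{1}
$$

where there are $m$ constraints and an infeasible minimization has value $+\infty$. For an integer $K\ge1$, Aakash et al. (2026) study the problem

$$
z^*=\min_{\mathcal X\subseteq X:\ |\mathcal X|\le K}\ \mathbb E\Big[\min_{x\in\mathcal X}f(\omega,x)\Big]. \tag{$K$-SR}
$$

Their scenario-based heuristic draws its candidates from the set of *scenario-optimal* vectors,

$$
X^*=\{x\in X:\ x\text{ minimizes }f(\omega,\cdot)\text{ over }X\text{ for some }\omega\in\Omega\}.
$$

Their Theorem 1 says that restricting the candidates to $X^*$ loses nothing when only $c$ is random, $c$ is integrable, and $c(\Omega)$ is convex. This note gives a simpler proof of that theorem.

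*Related literature.* Finite adaptability goes back to Bertsimas and Caramanis (2010). Its stochastic version was developed by Buchheim and Prünte (2019) and Malaguti et al. (2022), who view a candidate set through the partition of the scenarios that it induces; see also Khir et al. (2026). Replacing each cell of a partition by its mean is the centroid step of Lloyd (1982), and it is also standard in models of coarse information (e.g., Whitmeyer 2026). That a convex set, closed or not, contains the mean of any integrable distribution on it is classical (Rubin and Wesler 1958, Pfanzagl 1974).

The only earlier proof of the theorem that we know is that of Aakash et al. (2026). It first shows that every cell has positive probability. It then shows, by contradiction, that each candidate solves a conditional stochastic program on its cell, exchanging one candidate and estimating the altered and unaltered cells separately. Finally, it passes to conditional means, using the classical fact above without proof.

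*Our contributions.* We keep the cells and their conditional means, and we dispense with the preliminary positivity step, the conditional programs, and the exchange by contradiction. The means define an instance with at most $K$ scenarios, in which the bound of $K$ candidates is no restriction. The wait-and-see value of that instance is squeezed between $z^*$ and $z^*$, and the theorem is the equality case. Minimum cardinality is needed only in the last sentence, so the argument also describes arbitrary optimal candidate sets.

Section 2 contains the complete proof, including the classical fact about means. In Appendix A we replace the planar construction of Aakash et al. (2026) for random right-hand sides by an instance that can be checked from a four-column table.

*Notation.* We write $t^+=\max\{t,0\}$, and "a.s." for "almost surely". The empty candidate set has cost $+\infty$.

## 2 Scenario-optimal candidate sets

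We work under the assumptions of Aakash et al. (2026). For every $\omega\in\Omega$:

- (i) $f(\omega,x)<+\infty$ for some $x\in X$;
- (ii) the linear program in (1) has a feasible dual, so that $f(\omega,x)>-\infty$ for all $x\in X$.

As in their proof, we also assume that $\mathbb E\|c(\omega)\|<\infty$.

### 2.1 Representative realizations

We use the separation theorem in the following form (Rockafellar 1970, Theorem 11.3). If $D$ is a nonempty convex subset of a linear subspace $L\subseteq\mathbb R^p$ and $0\notin D$, then some nonzero $u\in L$ satisfies $u^\top z\ge0$ for all $z\in D$.

The next lemma and its dimension argument are standard (see, e.g., Ferguson 1967, Section 2.7).

**Lemma 1.** *If an integrable random vector $Y$ takes its values in a convex set $C\subseteq\mathbb R^p$, then $\mathbb E[Y]\in C$.*

*Proof.* Translate so that $\mathbb E[Y]=0$, and let $L$ be a linear subspace of least dimension with $Y\in L$ a.s. If $0\notin C$, some nonzero $u\in L$ satisfies $u^\top z\ge0$ on $C\cap L$. Then $u^\top Y$ is a.s. nonnegative and has mean zero, so it vanishes a.s. Hence $Y$ lies a.s. in the smaller subspace $L\cap u^\perp$, a contradiction. $\square$

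### 2.2 Cost uncertainty

**Theorem 1** (Aakash et al. 2026). *Assume (i) and (ii). Let $d,h,T,W$ be deterministic, and let $c$ be integrable with $c(\Omega)$ convex. Then every optimal solution $\bar X$ of ($K$-SR) of minimum cardinality is contained in $X^*$.*

*Proof.* Here $f(\omega,x)=c(\omega)^\top x+\theta(x)$, where the recourse cost $\theta$ does not depend on $\omega$. By (i), (ii) and integrability, $z^*$ is finite.

Let $\xi(\omega)$ be the first minimizer of $f(\omega,\cdot)$ in a fixed ordering of $\bar X$. Put $\pi_v=\Pr(\xi=v)$ and $S=\{v\in\bar X:\pi_v>0\}$. For $v\in S$, Lemma 1 applied to the conditional law of $c$ gives $\omega_v\in\Omega$ with $c(\omega_v)=\mathbb E[c(\omega)\mid\xi=v]$. Therefore

$$
f(\omega_v,x)=\mathbb E[f(\omega,x)\mid\xi=v]\qquad\text{for all }x\in X, \tag{2}
$$

both sides being $+\infty$ if $\theta(x)=+\infty$. Let $x_v$ minimize $f(\omega_v,\cdot)$ over $X$. Then

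$$
z^*=\sum_{v\in S}\pi_v f(\omega_v,v)\ \ge\ \sum_{v\in S}\pi_v f(\omega_v,x_v)\ \ge\ \mathbb E\Big[\min_{v\in S}f(\omega,x_v)\Big]\ \ge\ z^*. \tag{3}
$$

The equality is (2) with $x=v$, since $z^*=\mathbb E[f(\omega,\xi)]$. The three inequalities follow, in order, from the choice of $x_v$, from (2) with $x=x_v$, and from $|S|\le K$.

Thus the first inequality in (3) is tight in every term. Each $v\in S$ therefore minimizes $f(\omega_v,\cdot)$, and so $S\subseteq X^*$. Since $\xi\in S$ a.s., the subset $S$ of $\bar X$ is also optimal, and minimum cardinality gives $\bar X=S$. $\square$

**Remark 1.** Up to its last clause, the proof applies to any optimal $\bar X$. Under the hypotheses of Theorem 1, it shows that every candidate selected with positive probability is scenario-optimal, and hence that $\bar X\cap X^*$ is again optimal.

**Remark 2.** Lemma 1 is a special case of Theorem 1 with $K=1$, so every proof of the theorem must also yield the lemma. To see this, let $Y\in C\subseteq\mathbb R^q$ be as in the lemma, with mean zero. Take $\Omega=C$ with the law of $Y$, $X=\{0,1\}^{2q}$, $c(\omega)=(\omega,-\omega)$, and all recourse data zero. Every $x$ has expected cost zero, so $\{0\}$ is an optimal solution of minimum cardinality. The theorem gives $\omega\in C$ for which $0$ minimizes $c(\omega)^\top x$ over $X$. This means $(\omega,-\omega)\ge0$, and thus $\omega=0\in C$.

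### 2.3 Right-hand-side uncertainty

When $h$ is random, no single realization need satisfy (2). Proposition 1 of Aakash et al. (2026) shows that the conclusion of Theorem 1 can then fail. We restate it with margin $1$ in place of their $1/16$; the constant is only a matter of scaling. The proof is in Appendix A.

**Proposition 1** (Aakash et al. 2026). *There is an instance satisfying (i) and (ii), with $p=2$, $n=1$, $m=3$, $X=\{0,1\}^2$ and $\omega$ uniform on $\Omega=[-1,1]^2$, that has the following properties. Only $h$ is random, $h(\Omega)$ is compact and convex, and for $K=1$ problem ($K$-SR) has a unique optimal solution $\{\bar x\}$, which satisfies*

$$
f(\omega,\bar x)\ge\min_{x\in X}f(\omega,x)+1\qquad\text{for all }\omega\in\Omega.
$$

*In particular, $\bar x\notin X^*$.*

## 3 Conclusion and future work

When only $c$ is random and is integrable with convex range, an optimal candidate set has the same cost as the wait-and-see solution of an instance with at most $K$ scenarios from $\Omega$. Scenario optimality follows at once. Beyond finiteness of $X$ and integrability of the costs, the proof uses the structure of $f$ only to obtain (2). A natural question is which families of random right-hand sides admit an approximate form of (2), and thereby a bound on the loss from restricting the candidates to $X^*$.

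## References

- Aakash A, Luedtke J, Michini C (2026) K-adaptability in stochastic integer optimization with recourse. Manuscript, University of Wisconsin–Madison, October 2, 2026.
- Bertsimas D, Caramanis C (2010) Finite adaptability in multistage linear optimization. *IEEE Trans. Autom. Control* 55(12):2751–2766.
- Buchheim C, Prünte J (2019) K-adaptability in stochastic combinatorial optimization under objective uncertainty. *Eur. J. Oper. Res.* 277(3):953–963.
- Ferguson TS (1967) *Mathematical Statistics: A Decision Theoretic Approach* (New York: Academic Press).
- Khir R, Erera A, Toriello A (2026) Plan-based adaptability for stochastic resource allocation. *arXiv preprint arXiv:2612.12128*.
- Lloyd SP (1982) Least squares quantization in PCM. *IEEE Trans. Inform. Theory* 28(2):129–137.
- Malaguti E, Monaci M, Prünte J (2022) K-adaptability in stochastic optimization. *Math. Program.* 196(1):567–595.
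- Pfanzagl J (1974) Convexity and conditional expectations. *Ann. Probab.* 2(3):490–494.
- Rockafellar RT (1970) *Convex Analysis* (Princeton, NJ: Princeton University Press).
- Rubin H, Wesler O (1958) A note on convexity in Euclidean $n$-space. *Proc. Amer. Math. Soc.* 9(4):522–523.
- Whitmeyer M (2026) Bins. *arXiv preprint arXiv:2609.27888*.

## Appendix A: Proof of Proposition 1

There are two items, each with reward $1$. The first incurs a penalty when $\omega_1>0$, and the second when $\omega_1<0$. As in the example of Aakash et al. (2026), one of two symmetric choices helps in every realization, while each of them hurts on average.

Take $c=(-1,-1)$, $d=8$, and the three recourse constraints

$$
y\ge0,\qquad y-x_1\ge\omega_1-1,\qquad y-x_2\ge-\omega_1-1.
$$

Only $h$ is random, and $h(\Omega)$ is a closed line segment. The recourse problem always has a finite optimum, so (i) and (ii) hold, and

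$$
f(\omega,x)=-x_1-x_2+8\max\{0,\ x_1-1+\omega_1,\ x_2-1-\omega_1\}.
$$

Since $\omega_1$ is uniform on $[-1,1]$, we have $\mathbb E[\omega_1^+]=\mathbb E[(-\omega_1)^+]=1/4$, and we obtain:

| $x$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| $f(\omega,x)$ | $0$ | $-1+8\omega_1^+$ | $-1+8(-\omega_1)^+$ | $-2+8\lvert\omega_1\rvert$ |
| $\mathbb E[f(\omega,x)]$ | $0$ | $1$ | $1$ | $2$ |

Hence $\bar x=(0,0)$ is the unique minimizer of the expected cost. Yet for every $\omega\in\Omega$, at least one of $(1,0)$ and $(0,1)$ has cost $-1=f(\omega,\bar x)-1$. $\square$
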